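# Dynamic Factor Models with Non-Gaussian Forward-Looking Views: Optimal Policies and a Sharp Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expert forecasts often take the form of rankings, ranges, or point estimates with occasional large errors. For linear views with Gaussian errors, Abdelhakmi and Lim (2025b) showed that a forecast of future factor values affects the optimal portfolio only through the terminal conditions of a Riccati system. We keep their market and their investor, who has constant relative risk aversion $\gamma>1$, and allow any time-zero view on the terminal factors. If the posterior law of these factors has a density, there is a unique optimal policy. It is obtained from the no-views Bellman equation with the log-likelihood as terminal condition. When the asset–factor covariance matrix has full column rank, a density is also necessary for an optimal policy to exist. Riccati solutions give sharp bounds on the curvature of the solution. For $K$ linear views whose error density is comparable to $(1+|z|)^{-K-\nu}$, we find an explicit threshold $\nu^*$. As the scale of the error vanishes, the optimal policy has the same limit as under Gaussian errors if and only if $\nu\ge\nu^*$. Below the threshold, the response to the view at each fixed date is bounded uniformly over all small error scales and all forecasts.

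**Keywords:** Dynamic factor model, forward-looking views, heavy tails, incomplete markets, optimal portfolio, stochastic control.

## 1 Introduction

An investor who has fitted a factor model to past data will usually also hear forecasts of the factors. One analyst expects inflation to exceed the policy rate next year. Another gives a range for earnings. A third gives a number that is usually accurate and occasionally far off. To use such forecasts, the investor needs to know how each should change her trading.

Abdelhakmi and Lim (2025b) answer this question for a view $Y=PX(T)+\epsilon$ on the terminal factors, where $\epsilon$ is Gaussian with covariance $\Omega\succ0$. Their main portfolio result, Theorem 5.2, says that the optimal policy is computed from the no-views Riccati system, with terminal conditions $-P^\top\Omega^{-1}P$ and $P^\top\Omega^{-1}y$. It also says that the Riccati solution is negative semidefinite and decreases with the precision $\Omega^{-1}$. The proof relies on the conditional market being affine, which fails for the three forecasts above.

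In this paper we extend that theorem to every view on $X(T)$ that has a likelihood. We then show that the shape of the error distribution can matter even when the error is very small.

### Summary of contributions

All results concern the market of Section 2, risk aversion $\gamma>1$, and views on $X(T)$ received at time zero.

1. For every integrable likelihood, which may be discontinuous, unbounded or zero on large sets, we prove that the no-views Bellman equation has a unique solution with the log-likelihood as terminal condition. This solution gives the unique optimal policy (Theorem 4.2).

2. If the asset–factor covariance has full column rank, no other view admits an optimal policy. In that case the class of views cannot be enlarged.

3. We extend the monotonicity in precision to a comparison between general and Gaussian views, and prove a sharp lower curvature bound valid for every likelihood (Theorem 4.3).

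4. For linear views whose errors have polynomial tails of index $\nu$, the small-noise behavior of the policy changes at
$$\nu^*=\sum_{i=1}^K\frac{(\gamma-1)\rho_i^2}{\gamma-(\gamma-1)\rho_i^2}.$$
Here the $\rho_i$ are the canonical correlations between shocks to $PX$ and shocks to returns. We settle the critical case and find the growth rate of the value of the view (Theorem 5.1).

5. If some $\rho_i\ne0$ and the errors have polynomial tails, the Gaussian policy with a sufficiently small assumed variance has expected utility $-\infty$ (Proposition 5.2).

### Literature review

The single-period model of Black and Litterman (1992) has been extended to richer views by Meucci (2008) and Chen and Lim (2020). The dynamic models of Abdelhakmi and Lim (2025a, 2025b) use Gaussian views, on returns and on factors respectively. The second is the closest work to ours.

A forward-looking view is a form of initial information, whose use in portfolio choice goes back to Pikovsky and Karatzas (1996). Danilova et al. (2010) treat power utility with Gaussian signals. The idea of replacing conditioning by a likelihood weight on utility is well known (Baudoin 2002; Amendinger et al. 2003; Draouil and Øksendal 2015). Chau et al. (2020) allow vanishing weights in complete markets. Baudoin and Mostovyi (2024) prove abstract existence and stability of optimizers under equivalent changes of measure. What we add is a classical solution and a verified feedback policy, in a possibly incomplete market, with no regularity or positivity assumption on the likelihood.

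With one factor, a power transformation linearizes the Bellman equation (Zariphopoulou 2001). With several factors this generally fails, and one must study a semilinear equation, as Pham (2002) does without views. Our verification uses the deflators of Karatzas et al. (1991); see also Nutz (2012). The converse follows the principle that unbounded profit with bounded risk rules out optimal portfolios (Karatzas and Kardaras 2007). Proving concavity through a control representation is an idea of Borell (2000). Our lower curvature bound is an analogue of the matrix Harnack inequalities of Hamilton (1993) and Lee (2015).

Heavy tails are known to make a Bayesian discount outlying observations (O'Hagan 1979). Our threshold is a different effect: it occurs while the posterior concentrates on the forecast, and it depends on risk aversion. We are not aware of an earlier statement of it.

### Outline

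Section 2 describes the model and Section 3 the conditional market. Section 4 solves the control problem. Section 5 studies heavy-tailed errors, and Section 6 concludes. Proofs are in the appendices.

### Notation

We write $\mathbb E_{t,x}$ for expectation under the prior $\mathbb P$ with $X(t)=x$, and $\nabla$ for the spatial gradient. The order on symmetric matrices is $\preceq$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants $c,C>0$ may change from line to line.

## 2 Model Setup

### 2.1 Financial Market

Let $W$ be the canonical $N'$-dimensional Brownian motion on $[0,T]$, with filtration $(\mathcal F_t)$. There are $d$ factors, $N$ risky assets and a riskless rate $r_f$:
$$dX=\Theta(\mu-X)\,dt+L^XdW,\qquad dS=\operatorname{diag}(S)\big((\alpha+\beta X)\,dt+L^SdW\big),\tag{1}$$
with $X(0)=x_0$. Put $\Sigma^X=L^X(L^X)^\top$, $\Sigma^S=L^S(L^S)^\top$ and $\Sigma^{S,X}=L^S(L^X)^\top$. The following holds throughout.

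**Assumption 2.1.** $\Sigma^X\succ0$, $\Sigma^S\succ0$ and $\gamma>1$.

The market price of risk and the projection onto traded shocks are
$$\lambda(x)=(L^S)^\top(\Sigma^S)^{-1}(\alpha+\beta x-r_f\mathbf 1_N),\qquad \Pi=(L^S)^\top(\Sigma^S)^{-1}L^S .$$

### 2.2 Expert Views

A *view* is a random element $Y$, observed at time zero, whose conditional law given $W$ depends only on $X(T)$. If $m$ is the law of $X(T)$ given $Y=y$, the conditional law of the market is
$$\mathbb Q=\int\mathbb P(\,\cdot\mid X(T)=x')\,m(dx').\tag{2}$$
We allow $m$ to be any probability measure on $\mathbb R^d$.

The view *has a likelihood* if $m$ has a Lebesgue density. Equivalently, $d\mathbb Q/d\mathbb P$ is proportional to $\ell(X(T))$ for a Borel function $\ell\ge0$ with $0<\mathbb E\,\ell(X(T))<\infty$. We call any such $\ell$ a likelihood. For Borel $\ell\ge0$ we write $h^\ell(t,x)=\mathbb E_{t,x}\,\ell(X(T))$.

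**Example 2.2.** A linear view with error density $f$ has $\ell(x)=f(y-Px)$. A correct ranking of two factors has $\ell(x)=\mathbf 1\{x_1>x_2\}$, and a correct range forecast has $\ell(x)=\mathbf 1\{a\le x_1\le a'\}$. A noiseless view $Y=PX(T)$ with $P\neq0$ has no likelihood.

## 3 Market Dynamics Conditional on a General View

Let $p(t,x;\cdot)$ be the density of $X(T)$ given $X(t)=x$. The following is the usual Doob transform (see Baudoin 2002).

**Proposition 3.1.** *The function*
$$h_m(t,x)=\int\frac{p(t,x;x')}{p(0,x_0;x')}\,m(dx')$$
*is positive and smooth on $(0,T)\times\mathbb R^d$. For $t<T$, $h_m(t,X(t))$ is the density of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_t$. With $k(t)=(L^X)^\top\nabla\log h_m(t,X(t))$, the process $W^{\mathbb Q}=W-\int_0^\cdot k\,ds$ is a $\mathbb Q$-Brownian motion on $[0,T)$.*

The view thus adds $L^Xk$ to the factor drift and $L^Sk$ to expected returns. These terms are in general nonlinear in $X$ and may blow up at $T$.

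## 4 Control Problem

Let $\pi$ be the vector of wealth fractions in the risky assets, and let $\sigma=(L^S)^\top\pi$. Discounted wealth satisfies
$$dZ=Z\,\sigma^\top(\lambda(X)\,dt+dW),\qquad Z(0)=1.$$
A progressively measurable policy is *admissible* if, $\mathbb Q$-a.s., $\int_0^t|\pi|^2ds<\infty$ for all $t<T$ and $Z(T):=\lim_{t\uparrow T}Z(t)$ exists in $(0,\infty)$. When the view has a likelihood, this is the usual condition $\int_0^T|\pi|^2ds<\infty$ $\mathbb Q$-a.s. The investor maximizes $\mathbb E_{\mathbb Q}U(Z(T))$, where $U(z)=z^{1-\gamma}/(1-\gamma)$. Discounting only multiplies this objective by a positive constant.

### 4.1 Value Function and Optimal Policy

Set $q=1-1/\gamma$ and
$$b(x)=\Theta(\mu-x)-qL^X\lambda(x),\qquad M=L^X(I-q\Pi)(L^X)^\top\succ0,\qquad J=\tfrac1\gamma(\Sigma^S)^{-1}\Sigma^{S,X}.$$
Without views, substituting $U(z)e^{g(t,x)}$ into the Bellman equation gives
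$$\partial_tg+b^\top\nabla g+\tfrac12\operatorname{Tr}(\Sigma^X\nabla^2g)+\tfrac12\nabla g^\top M\nabla g-\tfrac q2|\lambda|^2=0.\tag{3}$$
Since $\log\ell$ may be discontinuous or equal to $-\infty$, the terminal condition needs a definition.

**Definition 4.1.** A solution $g\in C^{1,2}((0,T)\times\mathbb R^d)$ of (3) *has terminal condition $\log\ell$* if, under the prior and from every starting point $(t,x)\in(0,T)\times\mathbb R^d$:

- $e^{g(s,X(s))}\to\ell(X(T))$ a.s. as $s\uparrow T$;
- the variables $e^{g(\tau,X(\tau))}$, over stopping times $\tau\in[t,T)$, are uniformly integrable.

**Theorem 4.2.** *Suppose Assumption 2.1 holds.*

1. *For every likelihood $\ell$, equation (3) has exactly one solution $g^\ell$ with terminal condition $\log\ell$.*

2. *If the view has likelihood $\ell$, the unique optimal policy is*
$$\pi^*(t)=\frac1\gamma(\Sigma^S)^{-1}\big(\alpha+\beta X(t)-r_f\mathbf 1_N\big)+J\,\nabla g^\ell(t,X(t)),\tag{4}$$
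*and the value function is $U(z)\,e^{g^\ell(t,x)}/h^\ell(t,x)$.*

3. *If $\Sigma^{S,X}$ has rank $d$ and the view has no likelihood, then no admissible policy is optimal.*

The constant $g^\ell(0,x_0)$ in the time-zero value is the a.s. limit of $g^\ell(t,X(t))$ as $t\downarrow0$.

For a Gaussian view, $\log\ell(x)=-\frac12x^\top P^\top\Omega^{-1}Px+x^\top P^\top\Omega^{-1}y$ up to a constant. Then $g^\ell$ is quadratic, and (4) is the policy of Abdelhakmi and Lim (2025b, Theorem 5.2), with their terminal conditions.

Part 3 needs some condition on $\Sigma^{S,X}$. If $\Sigma^{S,X}=0$, return shocks are independent of the factors, and the myopic policy is optimal under every view.

### 4.2 Comparison with Gaussian Views

For $\Lambda\succeq0$, let $g_\Lambda$ be the quadratic solution of (3) with terminal value $-\frac12x^\top\Lambda x$. Its Hessian solves
$$A_\Lambda'+A_\Lambda MA_\Lambda+A_\Lambda B+B^\top A_\Lambda-q\beta^\top(\Sigma^S)^{-1}\beta=0,\qquad A_\Lambda(T)=-\Lambda,\tag{5}$$
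where $B$ is the Jacobian of $b$. This is the Riccati equation of a linear-quadratic regulator, so it has a negative semidefinite solution for all $t\le T$. The case $\Lambda=0$ is the problem without views.

Let $\xi(t,x)$ be the value at time $T$ of the solution of $\dot x=b(x)+M\nabla g_0(s,x)$ started from $(t,x)$. It is affine in $x$, with invertible Jacobian $\Phi(t)$, and $\Phi(T)=I$. For $P\in\mathbb R^{K\times d}$ of rank $K$ and $y\in\mathbb R^K$, put
$$\Sigma_t=\Phi\Sigma^X\Phi^\top,\qquad M_t=\Phi M\Phi^\top,\qquad G(t)=\int_t^TPM_sP^\top ds,\qquad\omega=y-P\xi(t,x).$$
For $\ell(x)=\exp(-\frac12(y-Px)^\top\Omega^{-1}(y-Px))$, Appendix B.1 gives
$$g^\ell=g_0-\tfrac12\omega^\top(\Omega+G(t))^{-1}\omega-\tfrac12\int_t^T\operatorname{Tr}\big[P\Sigma_sP^\top(\Omega+G(s))^{-1}\big]ds.\tag{6}$$

**Theorem 4.3.** *Let $\ell$ be a likelihood and $\Lambda\succeq0$. The following hold on $(0,T)\times\mathbb R^d$.*

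1. *If $\log\ell+\frac12x^\top\Lambda x$ is concave, with the value $-\infty$ allowed, then $\nabla^2g^\ell\preceq A_\Lambda$.*
2. *If $\log\ell+\frac12x^\top\Lambda x$ is finite and convex, then $\nabla^2g^\ell\succeq A_\Lambda$.*
3. *If $\ell$ is a function of $Px$, then $\nabla^2g^\ell\succeq A_0-\Phi^\top P^\top G^{-1}P\Phi$. With $P=I_d$ this applies to every likelihood.*

Gaussian views give equality in parts 1 and 2, and they approach the bound in part 3 as $\Omega\to0$. Applied to a Gaussian $\ell$, part 1 is the monotonicity statement of Abdelhakmi and Lim.

The ranking and range views of Example 2.2 are log-concave, as are linear views with Laplace or logistic errors. For all log-concave views, parts 1 and 3 make the policy at each date globally Lipschitz in $x$, with a constant that does not depend on the view.

## 5 Precise Views with Heavy-Tailed Errors

Consider $Y=PX(T)+\varepsilon\,\Xi$, where $P$ has rank $K$ and $0<\varepsilon\le1$. The error $\Xi$ is independent of $W$ and has a density satisfying
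$$f(z)\asymp(1+|z|)^{-K-\nu},\qquad z\in\mathbb R^K,\tag{7}$$
for some $\nu>0$. Student errors with $\nu$ degrees of freedom are an example. The likelihood is $\ell_\varepsilon(x)=\varepsilon^{-K}f((y-Px)/\varepsilon)$.

By (4), the view changes the policy by $H_\varepsilon(t,x,y)=J\nabla(g^{\ell_\varepsilon}-g_0)$. By (6), the corresponding Gaussian adjustment converges as $\Omega\to0$ to
$$H_{\rm ex}(t,x,y)=J\,\Phi(t)^\top P^\top G(t)^{-1}\omega .$$
For every $\nu>0$, the posterior law of $PX(T)$ converges to the point mass at $y$ as $\varepsilon\to0$. One might therefore expect $H_\varepsilon\to H_{\rm ex}$.

Let $\Sigma_P=P\Sigma^XP^\top$ and $M_P=PMP^\top$. Let $\rho_1^2,\dots,\rho_K^2\in[0,1]$ be the eigenvalues of $\Sigma_P^{-1}PL^X\Pi(L^X)^\top P^\top$, and define
$$\nu^*=\operatorname{Tr}(\Sigma_PM_P^{-1})-K=\sum_{i=1}^K\frac{(\gamma-1)\rho_i^2}{\gamma-(\gamma-1)\rho_i^2}.\tag{8}$$
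Finally, let $\Delta_\varepsilon(y)$ be the optimal log certainty equivalent at time zero given $Y=y$, minus the same quantity in the problem without views.

**Theorem 5.1.** *Suppose Assumption 2.1 and (7) hold.*

1. *If $\nu\ge\nu^*$, then $H_\varepsilon(t,\cdot,y)\to H_{\rm ex}(t,\cdot,y)$ locally uniformly as $\varepsilon\to0$, for every $t\in(0,T)$ and every $y$.*

2. *If $\nu<\nu^*$, then for every $t\in(0,T)$,*
$$\sup_{0<\varepsilon\le1}\ \sup_{x,y}\ |H_\varepsilon(t,x,y)|<\infty .$$
*The convergence in part 1 then fails for every $y$ at all but finitely many $t$.*

3. *For fixed $y$ and $\nu\ne\nu^*$, as $\varepsilon\to0$,*
$$\Delta_\varepsilon(y)=\frac{\min(\nu,\nu^*)}{\gamma-1}\log\frac1\varepsilon+O(1).$$
*For $\nu=\nu^*$ the same formula holds with error $O(\log\log(1/\varepsilon))$.*

The threshold comes from comparing two quantities. Trading on a Gaussian view of scale $\varepsilon$ reduces expected disutility to order $\varepsilon^{\nu^*}$. Under (7), the forecast is wrong by an amount of order one with posterior probability of order $\varepsilon^\nu$. If $\nu<\nu^*$, this rare event dominates the objective.

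The table evaluates (8) for a single view.

| Absolute correlation | $\gamma=2$ | $\gamma=5$ | $\gamma=10$ |
|---|---|---|---|
| 0.30 | 0.05 | 0.08 | 0.09 |
| 0.70 | 0.32 | 0.64 | 0.79 |
| 0.95 | 0.82 | 2.60 | 4.33 |
| 1.00 | 1.00 | 4.00 | 9.00 |

Even above the threshold, convergence of the policies does not make the Gaussian policy a safe substitute for (4).

**Proposition 5.2.** *Suppose $\nu^*>0$. There is $r_0>0$, independent of $f$, $\nu$, $\varepsilon$ and $y$, with the following property. For $0<r<r_0$, the policy that is optimal for a Gaussian view with the same $P$ and $y$ and with $\Omega=r^2I_K$ has expected utility $-\infty$ under the likelihood $\ell_\varepsilon$.*

## 6 Conclusion

In this market, a time-zero view on the terminal factors that has a likelihood acts on the optimal policy only through a terminal condition. Gaussian errors are needed only to reduce the resulting equation to a Riccati system, and that system still bounds the curvature in the general case. For errors with polynomial tails, the number $\nu^*$ decides whether a precise expert is eventually treated as an exact one. We have not treated $\gamma<1$ or views that arrive over time. We also leave open which views admit an optimal policy when $\Sigma^{S,X}$ is rank deficient.

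## References

- Abdelhakmi, A., and Lim, A. E. B. (2025a). Dynamic Black–Litterman. *Operations Research*, doi:10.1287/opre.2024.1010.
- Abdelhakmi, A., and Lim, A. E. B. (2025b). Dynamic factor models with forward-looking views. arXiv:2509.11528.
- Amendinger, J., Becherer, D., and Schweizer, M. (2003). A monetary value for initial information in portfolio optimization. *Finance Stoch.* 7.
- Baudoin, F. (2002). Conditioned stochastic differential equations: theory, examples and application to finance. *Stochastic Process. Appl.* 100.
- Baudoin, F., and Mostovyi, O. (2024). The indifference value of the weak information. arXiv:2408.02137.
- Black, F., and Litterman, R. (1992). Global portfolio optimization. *Financial Analysts Journal* 48.
- Borell, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.* 12.
- Chau, H. N., Cosso, A., and Fontana, C. (2020). The value of informational arbitrage. *Finance Stoch.* 24.
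- Chen, S., and Lim, A. E. B. (2020). A generalized Black–Litterman model. *Operations Research* 68.
- Danilova, A., Monoyios, M., and Ng, A. (2010). Optimal investment with inside information and parameter uncertainty. *Math. Financ. Econ.* 3.
- Draouil, O., and Øksendal, B. (2015). A Donsker delta functional approach to optimal insider control and applications to finance. arXiv:1504.02581.
- Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1.
- Karatzas, I., and Kardaras, C. (2007). The numéraire portfolio in semimartingale financial models. *Finance Stoch.* 11.
- Karatzas, I., Lehoczky, J., Shreve, S., and Xu, G.-L. (1991). Martingale and duality methods for utility maximization in an incomplete market. *SIAM J. Control Optim.* 29.
- Lee, P. W. Y. (2015). Sharp Harnack inequalities for a family of hypoelliptic diffusions. arXiv:1510.07537.
- Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations.* World Scientific.
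- Meucci, A. (2008). Fully flexible views: theory and practice. *Risk* 21.
- Nutz, M. (2012). The Bellman equation for power utility maximization with semimartingales. *Ann. Appl. Probab.* 22.
- O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. *J. Roy. Statist. Soc. B* 41.
- Pham, H. (2002). Smooth solutions to optimal investment models with stochastic volatilities and portfolio constraints. *Appl. Math. Optim.* 46.
- Pikovsky, I., and Karatzas, I. (1996). Anticipative portfolio optimization. *Adv. Appl. Probab.* 28.
- Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.
- Zariphopoulou, T. (2001). A solution approach to valuation with unhedgeable risks. *Finance Stoch.* 5.

## Appendix A: Section 3

### Proof of Proposition 3.1

For $0<t<T$ we have $\operatorname{Var}(X(T)\mid X(t))\prec\operatorname{Var}(X(T))$. Hence the Gaussian ratio $p(t,x;x')/p(0,x_0;x')$ and its derivatives in $(t,x)$ are bounded in $x'$, locally uniformly in $(t,x)$. This gives smoothness of $h_m$.

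By the Markov property, the ratio evaluated at $x=X(t)$ is the density of $\mathbb P(\cdot\mid X(T)=x')$ on $\mathcal F_t$. Integrating against $m$ gives the density of $\mathbb Q$. Itô's formula and Girsanov's theorem give the last claim. ∎

The same bound shows that for each compact $\mathcal K\subset(0,T)\times\mathbb R^d$ and all Borel $\ell\ge0$,
$$\sup_{\mathcal K}h^\ell\le C_{\mathcal K}\,\mathbb E\,\ell(X(T)).\tag{A.1}$$

## Appendix B: Section 4

Let $\mathcal O=((0,T)\times\mathbb R^d)\cup\{(0,x_0)\}$. Convergence of likelihoods in $L^1$ refers to the prior law of $X(T)$. We repeatedly use a standard fact:

**(F)** As $s\uparrow T$, a continuous local martingale on $[t,T)$ has a finite limit on the event where its total quadratic variation is finite. On the complement, its ratio to its quadratic variation tends to zero.

### B.1 A change of variables

First, $g_\Lambda\le0$. Indeed, $g_\Lambda$ is the sum of $\frac12\int_t^T\operatorname{Tr}(\Sigma^XA_\Lambda)\,ds\le0$ and the value of the deterministic regulator problem
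$$\max_a\Big\{-\tfrac12x(T)^\top\Lambda x(T)-\tfrac12\int_t^T\big(a^\top Ma+q|\lambda(x)|^2\big)ds\Big\},\qquad\dot x=b(x)+Ma .$$

Define $\xi_\Lambda,\Phi_\Lambda$ like $\xi,\Phi$, with $g_\Lambda$ in place of $g_0$. Then $\partial_t\xi_\Lambda+\Phi_\Lambda(b+M\nabla g_\Lambda)=0$. Therefore $g=g_\Lambda+v(t,\xi_\Lambda(t,x))$ solves (3) if and only if
$$\partial_tv+\tfrac12\operatorname{Tr}(\Sigma_t\nabla^2v)+\tfrac12\nabla v^\top M_t\nabla v=0,\tag{B.1}$$
where $\Sigma_t$ and $M_t$ are formed with $\Phi_\Lambda$.

Take $\Lambda=0$. Since $G'=-PM_tP^\top$, substitution in (B.1) shows that the right side of (6) solves (3). It is bounded above and continuous up to $T$, so it satisfies Definition 4.1. Its Hessian solves (5), which gives
$$A_{P^\top\Omega^{-1}P}=A_0-\Phi^\top P^\top(\Omega+G)^{-1}P\Phi.\tag{B.2}$$

### B.2 Duality and verification

Fix $(t,x)\in\mathcal O$ and start wealth at $Z(t)=1$. The investor minimizes $\mathbb E_{t,x}[\ell(X(T))Z(T)^{1-\gamma}]$, where the integrand is zero on $\{\ell(X(T))=0\}$. Inside expectations and events we abbreviate $\ell(X(T))$ to $\ell$.

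For a progressive, pathwise square integrable $\eta$ with $\Pi\eta=0$, let $D^\eta$ be the stochastic exponential of $\int_t^\cdot(\eta-\lambda(X))^\top dW$. For every wealth process, $D^\eta Z$ is a nonnegative local martingale. Define
$$u^\ell(t,x)=\sup_\eta\mathbb E_{t,x}\big[\ell^{1/\gamma}D^\eta(T)^q\big],\qquad u^\ell(T,\cdot)=\ell^{1/\gamma}.$$
In this appendix we *define* $g^\ell=\gamma\log u^\ell$, and then show that it is the solution in Theorem 4.2.

**Lemma B.1.** *The map $\ell\mapsto u^\ell$ is monotone, homogeneous of degree $1/\gamma$ and countably subadditive. For likelihoods $\ell,\ell'$ and admissible $Z$,*
$$0<(u^\ell)^\gamma\le h^\ell,\qquad|u^\ell-u^{\ell'}|^\gamma\le h^{|\ell-\ell'|},\qquad(u^\ell)^\gamma\le\mathbb E_{t,x}[\ell Z(T)^{1-\gamma}].\tag{B.3}$$

*Proof.* Monotonicity, homogeneity and positivity are immediate. Subadditivity follows from that of $a\mapsto a^{1/\gamma}$. Hölder's inequality and $\mathbb ED^\eta(T)\le1$ give the first bound. The second follows from the first and $\ell\le\ell'+|\ell-\ell'|$. For the third, on $\{\ell>0\}$ write
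$$\ell^{1/\gamma}D^\eta(T)^q=\big(\ell Z(T)^{1-\gamma}\big)^{1/\gamma}\big(D^\eta(T)Z(T)\big)^q .$$
Apply Hölder's inequality, noting that $\mathbb E[D^\eta(T)Z(T);\ell>0]\le1$ by Fatou's lemma. ∎

By (A.1) and (B.3), if $\ell_n\to\ell$ in $L^1$, then $u^{\ell_n}\to u^\ell$ locally uniformly on $(0,T)\times\mathbb R^d$.

If $g$ solves (3), Itô's formula shows that $R(s)=g(s,X(s))$ and $\zeta(s)=(L^X)^\top\nabla g(s,X(s))$ satisfy
$$dR=\big(\tfrac q2|\lambda+\Pi\zeta|^2-\tfrac12|\zeta|^2\big)ds+\zeta^\top dW.\tag{B.4}$$
The drift in (B.4) is at most $C|\lambda|^2-|\zeta|^2/(4\gamma)$.

**Lemma B.2.** *Let $(R,\zeta)$ satisfy (B.4) on $[t,T)$, with $R(t)$ deterministic. Suppose $e^{R(s)}\to\ell(X(T))$ a.s. and that the variables $e^{R(\tau)}$, over stopping times $\tau<T$, are uniformly integrable. Then $R(t)=g^\ell(t,x)$. Moreover, $\sigma^*=(\lambda+\Pi\zeta)/\gamma$ gives the unique optimal policy, and the minimal value is $e^{R(t)}$.*

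*Proof.* By the drift bound and (F), $R(s)\to-\infty$ on $\{\int_t^T|\zeta|^2ds=\infty\}$. Thus $\int_t^T|\zeta|^2ds<\infty$ on $\{\ell>0\}$, and $\sigma^*$ is admissible.

Let $Z^*$ be its wealth, let $\eta^*=(I-\Pi)\zeta$, and let $D=D^{\eta^*}$ on $[t,T)$. Comparing the differentials of the logarithms gives $e^{R}=e^{R(t)}D\,(Z^*)^\gamma$. Hence the local martingale $\mathcal M=DZ^*$ satisfies
$$e^{R}(Z^*)^{1-\gamma}=e^{R(t)}\mathcal M,\qquad e^{R/\gamma}D^q=e^{R(t)/\gamma}\mathcal M.\tag{B.5}$$
The first identity, Fatou's lemma and (B.3) give
$$u^\ell(t,x)^\gamma\le\mathbb E[\ell Z^*(T)^{1-\gamma}]\le e^{R(t)}.\tag{B.6}$$

For the reverse inequality, take stopping times $\tau_n\uparrow T$ that localize $\mathcal M$, with $\tau_n\le T-1/n$. Let $\eta_n=\eta^*\mathbf 1_{[t,\tau_n]}$. Then $D^{\eta_n}(T)=D(\tau_n)E_n$, where $E_n$ is the stochastic exponential of $-\int\lambda^\top dW$ over $[\tau_n,T]$. In particular $E_n\to1$ a.s. The second identity in (B.5) and Hölder's inequality give
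$$u^\ell(t,x)\ge\mathbb E\big[\ell^{1/\gamma}(E_n\wedge1)^qD(\tau_n)^q\big]\ge e^{R(t)/\gamma}-\big\|e^{R(\tau_n)/\gamma}-\ell^{1/\gamma}(E_n\wedge1)^q\big\|_{L^\gamma}.$$
The norm tends to zero by uniform integrability. So equality holds throughout (B.6). It follows that $\mathcal M$ is a uniformly integrable martingale with
$$\mathcal M(T)=e^{-R(t)}\,\ell\,Z^*(T)^{1-\gamma}.\tag{B.7}$$

Let $Z$ be another optimal wealth process. The average of $Z$ and $Z^*$ is admissible, so strict convexity gives $Z(T)=Z^*(T)$ on $\{\ell>0\}$. Then $DZ$ is a nonnegative supermartingale that starts at one and has limit at least $\mathcal M(T)$. Hence $DZ\ge\mathcal M$, and comparing expectations gives $DZ=\mathcal M$. Thus $Z=Z^*$, and the policies agree almost everywhere. ∎

### B.3 Smooth likelihoods

**Lemma B.3.** *Let $\ell=\exp(\varphi-\frac12x^\top\Lambda x)$, where $\Lambda\succeq0$ and $\varphi$ is smooth with bounded derivatives of every order at least one. Then $g^\ell$ solves (3) classically and extends continuously to $[0,T]\times\mathbb R^d$, with terminal value $\log\ell$. If $\varphi$ is convex (concave), so is $g^\ell(t,\cdot)-g_\Lambda(t,\cdot)$.*

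*Proof.* We solve (B.1) with $v(T)=\varphi$. Multiply its quadratic term by $\chi(\nabla v)$, where $\chi$ is smooth, compactly supported, and equal to one on the ball of radius $\|\nabla\varphi\|_\infty$. Then $v-\varphi$ must solve a uniformly parabolic semilinear heat equation with zero terminal data, whose nonlinearity is bounded together with all its derivatives.

Duhamel's formula is a contraction in $C_b^1$ on time intervals of a fixed length. Iterating and differentiating it gives a classical solution on $[0,T]$ for which $v-\varphi$ and its spatial derivatives are bounded. Each directional derivative of $v$ is a bounded solution of a linear parabolic equation with bounded coefficients and no zero-order term. The maximum principle gives $|\nabla v|\le\|\nabla\varphi\|_\infty$, so the cutoff is inactive.

The function $g=g_\Lambda+v(t,\xi_\Lambda)$ therefore solves (3), and $g\le C(1+|x|)$. Since $\sup_s|X(s)|$ has all exponential moments, Lemma B.2 applies and $g=g^\ell$.

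For bounded progressive controls $a$, Itô's formula and completion of the square give
$$v(t,\xi)=\max_a\mathbb E\Big[\varphi\Big(\xi+\int_t^TM_sa\,ds+\int_t^T\Phi_\Lambda L^XdW\Big)-\frac12\int_t^Ta^\top M_sa\,ds\Big].$$
The maximum is attained by the bounded Lipschitz feedback $a=\nabla v$. If $\varphi$ is convex, $v(t,\cdot)$ is a supremum of convex functions. If $\varphi$ is concave, the objective is jointly concave in $(\xi,a)$, so $v(t,\cdot)$ is concave. Since $\xi_\Lambda$ is affine in $x$, the claim follows. ∎

### B.4 Proof of Theorem 4.3

We prove each bound as a convexity or concavity statement. This uses no regularity of $g^\ell$, so the result is available in Section B.5. Let $\varphi=\log\ell+\frac12x^\top\Lambda x$.

*Part 1.* For large $n$, the function $\varphi_n(x)=\sup_{x'}\{\varphi(x')-n|x-x'|\}$ is finite, concave and $n$-Lipschitz. These functions decrease to $\varphi$ outside the boundary of the convex set $\{\varphi>-\infty\}$, and that boundary is a null set. Mollifying $\varphi_n$ at scale $n^{-2}$ preserves concavity and changes it by at most $1/n$.

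The resulting likelihoods satisfy Lemma B.3. They are dominated by a single function $e^{C(1+|x|)}$, so they converge to $\ell$ in $L^1$. Concavity of $g^{\ell_n}-g_\Lambda$ passes to the limit.

*Part 2.* Argue in the same way with the convex functions $\varphi_n(x)=\inf_{x'}\{\varphi(x')+n|x-x'|\}$, which increase to $\varphi$. The likelihoods are now dominated by $e\,\ell$.

*Part 3.* Approximate $\ell$ in $L^1$ by $\ell_n=e^{\psi_n(Px)}$, where $\psi_n$ is smooth and constant outside a compact set. For $c_n$ large, $\psi_n(Px)+\frac{c_n}2|Px|^2$ is convex. By part 2, $g^{\ell_n}-g_{c_nP^\top P}$ is convex. By (B.2),
$$A_{c_nP^\top P}\succeq A_0-\Phi^\top P^\top G^{-1}P\Phi .$$
So $g^{\ell_n}-g_0+\frac12\omega^\top G^{-1}\omega$ is convex in $x$, and this passes to the limit. ∎

### B.5 Proof of Theorem 4.2

**Interior regularity.** Choose $\ell_n\to\ell$ as in part 3 above, with $P=I_d$, and write $g_n=g^{\ell_n}$. The limit $u^\ell$ is positive and continuous, so $g_n\to g^\ell$ locally uniformly on $(0,T)\times\mathbb R^d$.

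On compact time intervals in $(0,T)$, Theorem 4.3(3) gives $\nabla^2g_n\succeq-CI$ uniformly in $n$. Together with the local bound on $g_n$, this bounds $\nabla g_n$ locally, uniformly in $n$. By (3), the same is then true of $\partial_tg_n+\frac12\operatorname{Tr}(\Sigma^X\nabla^2g_n)$.

Interior $L^p$ estimates for this constant-coefficient operator, with $p>d+2$, give uniform local Hölder bounds on $\nabla g_n$. Interior Schauder estimates then give uniform local Hölder bounds on $\partial_tg_n$ and $\nabla^2g_n$ (Lieberman 1996, Chapters IV and VII). Hence $g^\ell\in C^{1,2}$, and it solves (3).

**Terminal condition and uniqueness.** Start from any $(t,x)\in\mathcal O$. By (B.3), Doob's inequality and (A.1), for every $\delta>0$,
$$\mathbb P_{t,x}\Big(\sup_{t\le s\le T}|u^{\ell_n}-u^\ell|^\gamma(s,X(s))>\delta\Big)\le\frac{h^{|\ell_n-\ell|}(t,x)}{\delta}\to0 .$$
Each $u^{\ell_n}(s,X(s))$ is continuous on $[t,T]$, so $u^\ell(s,X(s))$ is a.s. continuous there too. This gives the convergence in Definition 4.1. Uniform integrability follows from $e^{g^\ell}\le h^\ell$. Any other solution with terminal condition $\log\ell$ equals $g^\ell$ by Lemma B.2. This proves part 1.

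**Optimality.** For $t>0$, Lemma B.2 applies directly. From $(0,x_0)$, the process $R(s)=g^\ell(s,X(s))$ is continuous at zero by the preceding step, but we must check that $\zeta$ is square integrable near zero. Let
$$\tau=\inf\{s:|R(s)-R(0)|+|X(s)-x_0|\ge1\}\wedge T/2,$$
which is a.s. positive. Taking expectations in (B.4) and using the drift bound gives $\mathbb E\int_{\delta\wedge\tau}^\tau|\zeta|^2ds\le C$, uniformly in $\delta>0$. Letting $\delta\downarrow0$ shows that (B.4) holds from time zero, so Lemma B.2 applies.

The policy $\pi^*=(\Sigma^S)^{-1}L^S\sigma^*$ is (4). Dividing the minimal value by $h^\ell$ gives the value function. This proves part 2.

**Necessity.** Suppose $m$ has a singular part. Then $\mathbb Q$ is not absolutely continuous with respect to $\mathbb P$. By the Lebesgue decomposition for density martingales, the event $E=\{\limsup_{t\uparrow T}h_m(t,X(t))=\infty\}$ has $\mathbb Q(E)>0$. Since
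$$\log h_m(t,X(t))=\int_0^tk^\top dW^{\mathbb Q}+\tfrac12\int_0^t|k|^2ds,$$
(F) gives $\int_0^T|k|^2ds=\infty$ on $E$.

We have $L^S\Pi(L^X)^\top=\Sigma^{S,X}$, so the rank condition makes $\Pi(L^X)^\top$ injective. Thus $|\Pi k|\ge c|k|$, and $\theta=\lambda(X)+\Pi k$ satisfies $\int_0^T|\theta|^2ds=\infty$ on $E$.

The choice $\sigma=\theta$ has log wealth $\int\theta^\top dW^{\mathbb Q}+\frac12\int|\theta|^2ds$. By (F), this tends to $+\infty$ where $\int_0^T|\theta|^2ds=\infty$, and has a finite limit elsewhere. Stop trading when wealth reaches $n\ge2$. The resulting process $Z_n$ is admissible, and $Z_n(T)=n$ on $E$.

Let $Z$ be admissible. We may assume $\mathbb E_{\mathbb Q}Z(T)^{1-\gamma}<\infty$, since otherwise $\pi=0$ is better. For $\delta\in(0,1)$, the process $(1-\delta)Z+\delta Z_n$ is admissible, and dominated convergence gives
$$\limsup_n\mathbb E_{\mathbb Q}\big[((1-\delta)Z(T)+\delta Z_n(T))^{1-\gamma}\big]\le(1-\delta)^{1-\gamma}\,\mathbb E_{\mathbb Q}[Z(T)^{1-\gamma};E^c].$$
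For small $\delta$, the right side is strictly less than $\mathbb E_{\mathbb Q}Z(T)^{1-\gamma}$. So $Z$ is not optimal. ∎

## Appendix C: Section 5

### C.1 Proof of Theorem 5.1

Fix $t\in[0,T)$, with $x=x_0$ if $t=0$. Constants may depend on $t$, but not on $\varepsilon,x,y$ unless stated. Write $F[\ell]=e^{g^\ell-g_0}$ and $w_\varepsilon=\log F[\ell_\varepsilon]$.

By Lemma B.1, $F$ is monotone and homogeneous of degree one, and $F^{1/\gamma}$ is countably subadditive. Also $F[1]=1$. On strictly positive likelihoods $F$ is superadditive, because $e^{g^\ell}$ is a minimum of linear functionals of $\ell$ over a common set of policies.

**Step 1: Gaussian views.** Let $n_r(x)=r^{-K}\exp(-|y-Px|^2/(2r^2))$. By (6),
$$F[n_r]=\kappa_r\exp\big(-\tfrac12\omega^\top(r^2I+G(t))^{-1}\omega\big),$$
where $\kappa_r=r^{-K}e^{-I_r/2}$ and
$$I_r=\int_t^T\operatorname{Tr}\big[P\Sigma_sP^\top(r^2I+G(s))^{-1}\big]ds .$$
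For $r\ge1$, $I_r$ is bounded. For $r\le1$, put $\tau=T-s$. Then $P\Sigma_sP^\top=\Sigma_P+O(\tau)$, $G(s)=\tau M_P+O(\tau^2)$ and $G(s)\succeq c\tau I$. By the resolvent identity, the integrand differs from $\operatorname{Tr}[\Sigma_P(r^2I+\tau M_P)^{-1}]$ by $O(1)$, uniformly in $r$. Therefore
$$I_r=\operatorname{Tr}\big[\Sigma_PM_P^{-1}\log\big(I+(T-t)M_P/r^2\big)\big]+O(1)=2(K+\nu^*)\log\tfrac1r+O(1).$$
Thus
$$\kappa_r\asymp r^{\nu^*}\quad(r\le1),\qquad\kappa_r\asymp r^{-K}\quad(r\ge1).\tag{C.1}$$

**Step 2: decomposition by scale.** For fixed $a,c>0$,
$$\sum_{j\ge0}2^{-ja}e^{-cs^2/4^j}\asymp(1+s)^{-a},\qquad s\ge0,\tag{C.2}$$
as one sees by splitting the sum at $2^j=1+s$. With $r_j=2^j\varepsilon$, (7) and (C.2) give $\ell_\varepsilon\asymp\varepsilon^\nu\sum_jr_j^{-\nu}n_{r_j}$. Put $a_j=r_j^{-\nu}F[n_{r_j}]$. Superadditivity of $F$ and subadditivity of $F^{1/\gamma}$ yield
$$c\sum_ja_j\ \le\ \varepsilon^{-\nu}F[\ell_\varepsilon]\ \le\ C\Big(\sum_ja_j^{1/\gamma}\Big)^\gamma.\tag{C.3}$$

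For $r>1$, the matrix $(r^2I+G)^{-1}$ lies between $cr^{-2}I$ and $r^{-2}I$. The first $r_j$ exceeding one lies in $(1,2]$. So (C.1) and (C.2) give
$$\sum_{r_j>1}a_j\ \asymp\ \Big(\sum_{r_j>1}a_j^{1/\gamma}\Big)^\gamma\ \asymp\ (1+|\omega|)^{-K-\nu}.\tag{C.4}$$
For the remaining terms, (C.1) gives
$$c\,r_j^{\nu^*-\nu}e^{-C|\omega|^2}\le a_j\le C\,r_j^{\nu^*-\nu}e^{-c|\omega|^2}\qquad(r_j\le1).\tag{C.5}$$

If $\nu<\nu^*$, the bounds (C.5) form a convergent geometric series. Hence, uniformly in $\varepsilon,x,y$,
$$F[\ell_\varepsilon]\asymp\varepsilon^\nu(1+|\omega|)^{-K-\nu}.\tag{C.6}$$
In the other two cases, for fixed $(x,y)$ and small $\varepsilon$,
$$\begin{aligned}&F[\ell_\varepsilon]\asymp\varepsilon^{\nu^*}&&\text{if }\nu>\nu^*,\\&c\,\varepsilon^\nu\log\tfrac1\varepsilon\le F[\ell_\varepsilon]\le C\varepsilon^\nu\big(\log\tfrac1\varepsilon\big)^\gamma&&\text{if }\nu=\nu^*.\end{aligned}\tag{C.7}$$

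**Step 3: proof of part 3.** By Theorem 4.2,
$$\Delta_\varepsilon(y)=\frac{\log h^{\ell_\varepsilon}(0,x_0)-w_\varepsilon(0,x_0)}{\gamma-1}.$$
As $\varepsilon\to0$, $h^{\ell_\varepsilon}(0,x_0)$ tends to the Gaussian density of $PX(T)$ at $y$, which is positive. Now apply (C.6) and (C.7).

**Step 4: proof of part 2.** The function $\log(1+|\omega|)$ is Lipschitz in $x$. So (C.6) gives $|w_\varepsilon(t,x+e)-w_\varepsilon(t,x)|\le C$ for every unit vector $e$. Theorem 4.3(3) gives $\nabla^2w_\varepsilon\succeq-CI$. Hence
$$e^\top\nabla w_\varepsilon(t,x)\le w_\varepsilon(t,x+e)-w_\varepsilon(t,x)+C/2,$$
and $H_\varepsilon=J\nabla w_\varepsilon$ is bounded uniformly in $\varepsilon,x,y$.

Since $\nu^*>0$, the matrix $J\Phi(t)^\top P^\top$ is nonzero at $t=T$. It is real analytic in a neighborhood of $[0,T]$, because $A_0$ and $\Phi$ solve analytic ODEs. It therefore vanishes at only finitely many $t$. At every other $t$, the function $H_{\rm ex}(t,\cdot,y)$ is unbounded, since $x\mapsto G^{-1}\omega$ maps onto $\mathbb R^K$. It cannot be a pointwise limit of the $H_\varepsilon$.

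**Step 5: proof of part 1.** Fix $y$ and $\delta>0$. Let $\ell_{\varepsilon,\delta}=\ell_\varepsilon\mathbf 1\{|y-Px|\le\delta\}$ and $w_{\varepsilon,\delta}=\log F[\ell_{\varepsilon,\delta}]$. By (7), $\ell_\varepsilon-\ell_{\varepsilon,\delta}\le C_\delta\varepsilon^\nu$, so
$$F[\ell_{\varepsilon,\delta}]^{1/\gamma}\le F[\ell_\varepsilon]^{1/\gamma}\le F[\ell_{\varepsilon,\delta}]^{1/\gamma}+(C_\delta\varepsilon^\nu)^{1/\gamma}.$$
By (C.7), $\varepsilon^{-\nu}F[\ell_\varepsilon]\to\infty$ whenever $\nu\ge\nu^*$, including the critical case. Therefore
$$w_\varepsilon-w_{\varepsilon,\delta}\to0\quad\text{pointwise in }x.\tag{C.8}$$

For every $a\in\mathbb R^K$ we have $\ell_{\varepsilon,\delta}(x)\le\|\ell_\varepsilon\|_\infty\exp(\delta|a|-a^\top(y-Px))$. Substitution in (B.1), together with uniqueness, gives
$$\log F\big[e^{-a^\top(y-P\,\cdot)}\big]=-a^\top\omega+\tfrac12a^\top Ga .$$
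Using monotonicity of $F$ and then choosing $a=G^{-1}\omega$, we get
$$w_{\varepsilon,\delta}+\tfrac12\omega^\top G^{-1}\omega\le\log\|\ell_\varepsilon\|_\infty+\delta\,|G^{-1}\omega| .$$
The left side is convex in $x$ by Theorem 4.3(3). With $L=\|G^{-1}P\Phi\|$, it is bounded above by a constant plus $L\delta|x|$. A convex function with this growth is $L\delta$-Lipschitz, whatever the constant.

Let $\psi_\varepsilon=w_\varepsilon+\frac12\omega^\top G^{-1}\omega$, as a function of $x$. By (C.8),
$$\limsup_{\varepsilon\to0}|\psi_\varepsilon(x)-\psi_\varepsilon(0)|\le L\delta|x| .$$
Since $\delta$ is arbitrary, the differentiable convex functions $\psi_\varepsilon-\psi_\varepsilon(0)$ converge pointwise to zero. Their gradients therefore converge to zero locally uniformly (Rockafellar 1970, Theorem 25.7). Thus $\nabla w_\varepsilon\to\Phi^\top P^\top G^{-1}\omega$ locally uniformly. Multiplying by $J$ completes the proof. ∎

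### C.2 Proof of Proposition 5.2

Let $Z$ be the optimal wealth for the likelihood $n_r$, and let $g=g^{n_r}$. With $\mathcal M$ as in Lemma B.2, define $d\mathbb P^*=\mathcal M(T)\,d\mathbb P$. By (B.7),
$$\mathbb E[\ell_\varepsilon Z(T)^{1-\gamma}]=e^{g(0,x_0)}\,\mathbb E^*\big[(\ell_\varepsilon/n_r)(X(T))\big].\tag{C.9}$$

The process $\mathcal M$ is the stochastic exponential of $\int((I-q\Pi)\zeta-q\lambda)^\top dW$. So $dX=(b+M\nabla g)\,ds+L^XdW^*$ for a $\mathbb P^*$-Brownian motion $W^*$. By (6), the process $\omega(s)=y-P\xi(s,X(s))$ satisfies
$$d\omega=-PM_sP^\top(r^2I+G)^{-1}\omega\,ds-P\Phi L^XdW^* .$$
Since $G'=-PM_sP^\top$,
$$d\big[(r^2I+G)^{-1}\omega\big]=-(r^2I+G)^{-1}P\Phi L^XdW^* .$$
Hence $\Psi=(y-PX(T))/r$ is Gaussian under $\mathbb P^*$, with covariance
$$C_r=r^2\int_0^T(r^2I+G(s))^{-1}P\Sigma_sP^\top(r^2I+G(s))^{-1}ds .$$
Substitute $T-s=r^2\tau$. Dominated convergence, with bound $C(1+c\tau)^{-2}$, gives
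$$\lim_{r\to0}C_r=I+\int_0^\infty(I+\tau M_P)^{-1}(\Sigma_P-M_P)(I+\tau M_P)^{-1}d\tau .$$

Because $\nu^*>0$, the matrix $\Sigma_P-M_P$ is positive semidefinite and nonzero. So there is $r_0>0$ such that $C_r$ has an eigenvalue $\Lambda_r>1$ for all $r<r_0$. The matrix $C_r$, and hence $r_0$, does not depend on $f,\nu,\varepsilon$ or $y$.

Fix such an $r$ and choose $a\in(1/\Lambda_r,1)$. By (7), $(\ell_\varepsilon/n_r)(X(T))\ge c\,e^{a|\Psi|^2/2}$ for some $c>0$. This has infinite $\mathbb P^*$-expectation, since $a\Lambda_r>1$. By (C.9), the expected utility is $-\infty$. ∎
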